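# ROW BUDGETS FOR CUTTING PLANE ALGORITHMS WHOSE LIMIT POINTS ARE ALL OPTIMAL

Claude

*Autonomous unpublished manuscript*

## Abstract

A row dropping procedure is given for convex programs with a linear objective, $n$ bounded variables and a Slater point. It keeps at most $N_k$ cuts at iteration $k$, where $N_k\ge 2n+1$ is any sequence tending to infinity, and every limit point of its trial solutions is optimal. No nondegeneracy is needed. For Kelley's cuts with $n\ge3$, and Veinott's with $n\ge4$, a smooth example shows that this conclusion forces the number of cuts to tend to infinity, whichever rows are dropped and however ties are broken. With a fixed number $N$ of these cuts and $n\ge 3$, the procedure eventually keeps all trial solutions within $O(N^{-2/(n-2)})$ of the feasible region. The exponent is best possible for Kelley's cuts under any tie-breaking, and for Veinott's under worst-case tie-breaking.

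---

Murphy [10, Theorem 1] proved that the algorithms of Kelley [6] and Veinott [14] have only optimal limit points if nonbinding rows are discarded at the iterations where the optimal dual basis is uniformly nondegenerate and uniformly nonsingular. Such iterations may cease to occur, so his theorem does not limit the size of the linear programs. We obtain his conclusion under any prescribed limit on the number of rows that tends to infinity, and show that in general no other limit suffices. We also determine what a constant limit can achieve.

Topkis [12] and Eaves and Zangwill [3] drop rows at every iteration when the objective is strictly quasi-concave. Zhou, Gupta and Udell [16] keep $n+1$ rows when the subproblem has a strongly convex term. Rules that allow a linear objective appear in [1], [3], [4] and [5]. The closest to ours is that of Gonzaga and Polak [4], who retain a constraint if it was sufficiently violated when it was generated. We take the idea of retaining deep cuts from them. Our contribution is the exact condition on the number of rows, the bound on accuracy, and lower bounds that hold for every dropping rule. We know of no earlier lower bounds of this kind.

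The lower bounds concern algorithms that leave the objective and the cuts unaltered. Methods that change the subproblem, such as those of Kiwiel [7] and Vaidya [13], can work with boundedly many rows. The memory bounds of [9] and [15] address a different question, the trade between bits and oracle calls in finding one good point. Here, as in Murphy's theorem, all limit points are at issue, and we claim no obstruction to the convergence of a subsequence.

The problem (NLP) is

$$\text{maximize } c\cdot x \tag{1}$$

subject to

$$g_i(x)\le 0\quad\text{for } i=1,\dots,m,\qquad x\in X. \tag{2}$$

Here $c\neq0$, and $X\subset E^n$ is a polytope that has the origin in its interior and lies in the ball $|x|\le R$. The $g_i$ are continuously differentiable, with $g_i(0)<0$. We write $S$ for the feasible region, $p^*$ for the optimal value, and $G=\max_i g_i$. Norms and distances are Euclidean. A concave objective is brought to this form with one more variable, as in [10].

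## The Depth of a Cutting Plane

The first definition is that of Topkis [12].

**Definition 1** A *limiting cutting plane function* assigns to each $x\in X\setminus S$ one or more inequalities $a\cdot y\le b$ valid on $S$, called cuts at $x$. The pairs $(a,b)$ are required to be uniformly bounded. Moreover, if $x_k\to\bar x\notin S$ and cuts $(a_k,b_k)$ at $x_k$ converge to $(\bar a,\bar b)$, then $\bar a\cdot\bar x>\bar b$.

The *depth* of a cut at $x$ is

$$\delta=(a\cdot x-b)/|a|, \tag{3}$$

and it satisfies $0<\delta\le\operatorname{dist}(x,S)\le R$. A cut keeps this number as its depth for as long as it is stored.

Murphy works with the following family of cuts. Let $\lambda(x)=\max\{\lambda\in[0,1]:\lambda x\in S\}$. Choose $\alpha\in[\lambda(x),1]$, put $w=\alpha x$, and choose $h$ with $g_h(w)=G(w)$. Then $G(w)\ge0$, and the cut is

$$G(w)+\nabla g_h(w)\cdot(y-w)\le0. \tag{4}$$

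Kelley's cut has $\alpha=1$ and Veinott's has $\alpha=\lambda(x)$.

**Definition 2** For $0<\kappa\le1$, valid cuts are *$\kappa$-deep* if every cut at $x$ has depth at least $\kappa\operatorname{dist}(x,S)$.

Scaled so that $|a|=1$, such cuts satisfy Definition 1.

**Lemma 1** The cuts (4) are $\kappa$-deep in each of the following cases.

(a) The $g_i$ are convex, $|\nabla g_i|\le\Lambda$ on $X$, and $\kappa=|G(0)|/(\Lambda R)$.

(b) The $g_i$ are quasi-convex with $\nabla g_i\ne0$ wherever $g_i=0$, the cut is Veinott's, $S$ contains the ball $|x|\le\sigma$, and $\kappa=\sigma/R$.

Proof: Write $\lambda=\lambda(x)$, so that $\operatorname{dist}(x,S)\le(1-\lambda)R$.

In case (a), put $\sigma=|G(0)|$ and let $\ell(y)$ be the left side of (4). Since $\ell\le G$, the cut is valid and

$$\ell(x)=\ell(w)+(1/\alpha-1)\,(\ell(w)-\ell(0))\ge G(w)+(1-\alpha)\sigma .$$

By convexity $\sigma w/(\sigma+G(w))\in S$. Hence $1-\lambda\le1-\alpha+G(w)/\sigma\le\ell(x)/\sigma$. The depth is at least $\ell(x)/\Lambda$, which gives (a).

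In case (b), quasi-convexity makes the cut valid. Scale it so that $|a|=1$. Then $b=\lambda\,a\cdot x\ge\sigma$, and the depth is $b(1/\lambda-1)\ge\sigma(1-\lambda)$. ∎

## The Algorithm

The linear program of iteration $k$, called LP$(k)$, is

$$\text{maximize } c\cdot x\quad\text{subject to}\quad a_i\cdot x\le b_i\ \text{ for } i\in I_k,\qquad x\in X, \tag{5}$$

with $I_0$ empty. Row $i$ is the cut generated at iteration $i$, and $\delta_i$ is its depth. The number of rows is $r_k=|I_k|$. As in [10], the inequalities defining $X$ are permanent and are not counted.

Let $x_k$ be any optimal solution of LP$(k)$, and let $p_k=c\cdot x_k\ge p^*$. If $x_k\in S$, it solves NLP and the algorithm ends. Otherwise we retain a subset of the rows and add a cut at $x_k$, which gives LP$(k+1)$. Any sequence obtained in this way is called a *run*. Statements about limits refer to infinite runs.

Let $B_k\subset I_k$ consist of the cuts whose columns are basic in an optimal basic solution of the dual of LP$(k)$. Then $|B_k|\le n$, and $p_{k+1}\le p_k$ if $B_k$ is retained. Fix $\gamma>0$ and a *budget*, that is, a sequence of integers $N_k\ge2n+1$, with the value $\infty$ allowed.

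**Condition 1** Every $x\in X$ that satisfies the rows $B_k$ has

$$p_k-c\cdot x\ge\gamma|x-x_k|. \tag{6}$$

When Condition 1 holds we may, if we wish, retain only $B_k$. We call this a *clearing*. At every other iteration we retain exactly the rows that meet the next condition.

**Condition 2** At least one of the following holds.

(a) The row belongs to $B_k$.

(b) The row belongs to $B_{k'}$, where $k'$ is the most recent clearing, if there has been one.

(c) The row is among the $N_{k+1}-2n-1$ deepest rows of LP$(k)$, equal depths being ordered arbitrarily. All rows qualify if there are fewer than this number.

We call this the *budget procedure*. It has $r_k\le N_k$ for all $k$. Condition 2 uses no tolerance and no constant of the problem other than $n$.

Murphy's test implies Condition 1 for a suitable $\gamma$. Let $A$ be the matrix of the $n$ basic rows, bounds included, and let $y$ be their multipliers. His test requires $y_i\ge\epsilon$ for all $i$ and $|\det A|>\epsilon$. If $x$ satisfies these rows, then $A(x_k-x)\ge0$ and

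$$p_k-c\cdot x=y\cdot A(x_k-x)\ge\epsilon\,|x_k-x|/\|A^{-1}\|.$$

By Cramer's rule $\|A^{-1}\|$ is uniformly bounded. His algorithm is therefore a case of the budget procedure with $N_k=\infty$.

An example shows what a constant budget $N$ can cost when ties are broken badly. It uses a standard covering fact, obtained by projecting onto the unit ball of $E^{q-1}$ and comparing volumes:

$$\text{covering the unit sphere of } E^q \text{ takes at least } \theta^{-(q-1)} \text{ balls of radius }\theta. \tag{7}$$

Let $n\ge3$ and $x=(u,t)\in[-2,2]^{n-1}\times[-1,1]$, and maximize $t$ subject to $|u|^2-1\le0$. Whatever $\alpha$ is, the cut (4) at $x_k=(u_k,t_k)$ has the form

$$a\cdot u\le b,\qquad a=u_k/|u_k|,\quad b\ge1. \tag{8}$$

If $e$ is a unit vector with $|e-a|\ge\theta$, then

$$a\cdot(1+\theta^2/2)\,e\le(1-\theta^2/2)(1+\theta^2/2)\le b. \tag{9}$$

Take $\theta=(N+1)^{-1/(n-2)}$. By (7), some unit vector $e$ is at distance at least $\theta$ from all the stored normals. By (9), the point $((1+\theta^2/2)e,1)$ is optimal in LP$(k)$. Some optimal vertex therefore has $|u|\ge 1+\theta^2/2$, and a solver that always returns such a vertex produces

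$$\operatorname{dist}(x_k,S)\ge\tfrac12(N+1)^{-2/(n-2)}\quad\text{for all }k. \tag{10}$$

A better choice among the optimal solutions would solve this example at once. In the examples of the last three sections no choice helps.

## Convergence Using Conditions 1 and 2

Call a set of iterations an *$\varepsilon$-chain* if each member $i$ has $\delta_i\ge\varepsilon$, and $x_j$ satisfies row $i$ whenever $i<j$ are members. For such a pair $|x_i-x_j|\ge\varepsilon$. Since $X$ is bounded, the $\varepsilon$-chains of a run have a finite maximum size $M(\varepsilon)$.

**Lemma 2** Suppose that for all $k\ge K$ there is no clearing and $N_{k+1}\ge M(\varepsilon)+2n+1$. Then at most $M(\varepsilon)$ iterations $k\ge K$ have $\delta_k\ge\varepsilon$.

Proof: If rows $i<j$ both belong to LP$(k)$, then row $i$ belonged to LP$(j)$, so $x_j$ satisfies it. The rows of LP$(k)$ of depth at least $\varepsilon$ thus form an $\varepsilon$-chain, and there are at most $M(\varepsilon)$ of them. For $k\ge K$, Condition 2(c) retains them all. No such row is dropped from iteration $K$ on, so the iterations $k\ge K$ with $\delta_k\ge\varepsilon$ themselves form an $\varepsilon$-chain. ∎

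**Lemma 3** If there are infinitely many clearings, then $\delta_k\to0$, whatever the budget.

Proof: The values $p_k$ decrease to a limit $\bar p$. Let $k'$ be the last clearing with $k'\le k$. Both $x_k$ and $x_{k+1}$ satisfy the rows $B_{k'}$, and $x_{k+1}$ satisfies row $k$. By (6),

$$\delta_k\le|x_{k+1}-x_k|\le2(p_{k'}-\bar p)/\gamma .$$

The right side tends to zero because $k'\to\infty$. ∎

**Theorem 1** Let the cuts come from a limiting cutting plane function, and let $N_k\to\infty$. Then the budget procedure has $r_k\le N_k$, and every limit point of $\{x_k\}$ is optimal in NLP, however the optimal solutions of the linear programs are chosen.

Proof: By Lemma 2 or Lemma 3, $\delta_k\to0$. Since the $a_k$ are bounded, $a_k\cdot x_k-b_k\to0$. If a subsequence of $\{x_k\}$ converged to $\bar x\notin S$, a further subsequence of the cuts would converge to a pair with $\bar a\cdot\bar x=\bar b$, contrary to Definition 1. Every limit point is therefore feasible. It is optimal because $p_k\ge p^*$. ∎

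Lemma 2 makes no use of the objective. If clearings are omitted and $B_k$ is taken to be empty, Theorem 1 remains true with any continuous function in place of $c\cdot x$ in (1) and (5). This covers a quasi-concave objective kept in the subproblem.

## Accuracy with a Fixed Number of Rows

We now estimate $M(\varepsilon)$. Counting disjoint caps near the boundary of an enlarged convex set is a familiar device in polyhedral approximation; compare Dudley [2] and the work of Kamenev presented in [8]. In $E^n$ the resulting exponent is $(n-1)/2$. We save one dimension because nearly feasible trial solutions lie close to the hyperplane $c\cdot x=p^*$.

**Lemma 4** Let $q\ge2$, $0<\tau\le2R$ and $K\ge0$. Let $y_1,\dots,y_r\in E^q$ have norm at most $R$, and let $e_1,\dots,e_r$ be unit vectors with

$$e_i\cdot(y_i-y_j)\ge\tau\ \text{ for } i<j,\qquad e_i\cdot(y_j-y_i)\le K\tau\ \text{ for all } i,j. \tag{11}$$

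Then $r\le2q^2(K+1)\,(9R/(2\tau))^{(q-1)/2}$.

Proof: Let $V_q$ be the volume of the unit ball of $E^q$, and put

$$C_i=\{z:\ |z-y_i|\le2R,\ \ e_i\cdot(z-y_i)>2R-\tau\}.$$

If $i<j$ and $z\in C_j$, then $e_i\cdot(z-y_i)\le2R-\tau$ by (11). The caps $C_i$ are therefore disjoint. Each contains the interior of a cone of height $\tau$ and base radius $\sqrt{2R\tau}$, so its volume is at least

$$\tau V_{q-1}(2R\tau)^{(q-1)/2}/q. \tag{12}$$

Let $Y_s$ be the set of points within distance $s$ of the convex hull of the $y_i$. All the caps lie in $Y_{2R}$. Put $s_0=2R-(K+1)\tau$. If $s_0>0$, the second part of (11) shows that no cap meets $Y_{s_0}$. For $0<s\le2R$ the convex body $Y_s$ lies in a ball of radius $3R$, so its surface area is at most $qV_q(3R)^{q-1}$. Integrating from $s_0$ to $2R$, we find that the caps have total volume at most

$$(K+1)\tau\,qV_q(3R)^{q-1}. \tag{13}$$

If $s_0\le0$, then (13) exceeds the volume of the whole ball of radius $3R$, and so is again an upper bound. Divide (13) by (12) and use $V_q\le2V_{q-1}$. ∎

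**Lemma 5** If $n\ge3$ and the cuts are $\kappa$-deep, then

$$M(\varepsilon)\le1120\,n^2\kappa^{-2}(9R/\varepsilon)^{(n-2)/2}.$$

Proof: Scale $c$ and the $a_i$ to unit length. Take an $\varepsilon$-chain, and consider its members with $\eta\le\delta_i<2\eta$, where $\eta\le R$ is one of $\varepsilon,2\varepsilon,4\varepsilon,\dots$. They have $\operatorname{dist}(x_i,S)<2\eta/\kappa$, and hence $p^*\le p_i<p^*+2\eta/\kappa$. Divide them into at most $5/\kappa$ groups, within each of which the values $p_i$ differ by at most $\eta/2$.

Within a group, $a_i\cdot(x_i-x_j)\ge\eta$ for $i<j$. Since row $i$ is valid on $S$, we also have, for all $i$ and $j$,

$$a_i\cdot(x_j-x_i)\le\operatorname{dist}(x_j,S)-\delta_i\le2\eta/\kappa-\eta .$$

Let $y_i$ and $\bar a_i$ be the projections of $x_i$ and $a_i$ on the subspace orthogonal to $c$. Projection changes these inner products by at most $\eta/2$. Thus

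$$\bar a_i\cdot(y_i-y_j)\ge\eta/2\ \text{ for } i<j,\qquad \bar a_i\cdot(y_j-y_i)\le2\eta/\kappa\ \text{ for all } i,j. \tag{14}$$

Set aside the last member of the group. By (14), the others have $|\bar a_i|\ge\eta/(4R)$. Classify them by the integer $l\ge0$ for which $2^{-l-1}<|\bar a_i|\le2^{-l}$. A nonempty class satisfies (11) with

$$q=n-1,\qquad e_i=\bar a_i/|\bar a_i|,\qquad \tau=2^{l-1}\eta\le2R,\qquad K=8/\kappa .$$

By Lemma 4 it has at most $18n^2\kappa^{-1}(9R/(2^l\eta))^{(n-2)/2}$ members.

Now $\sum_{l\ge0}2^{-l(n-2)/2}<3.5$. The group, with its last member, therefore has at most $64n^2\kappa^{-1}(9R/\eta)^{(n-2)/2}$ members. Multiplying by $5/\kappa$ and summing over $\eta$ gives the result. ∎

**Theorem 2** Let $n\ge3$, let the cuts be $\kappa$-deep, and use the budget procedure with a constant budget $N>2n+1$. Put

$$M_\varepsilon=1120\,n^2\kappa^{-2}\left(\frac{9R}{\kappa\varepsilon}\right)^{(n-2)/2}.$$

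If $N\ge M_\varepsilon+2n+1$, only finitely many iterations have $\operatorname{dist}(x_k,S)\ge\varepsilon$. If in addition no clearing is made, at most $M_\varepsilon$ iterations do. In particular,

$$\limsup_{k\to\infty}\operatorname{dist}(x_k,S)\le\frac{9R}{\kappa}\left(\frac{1120\,n^2}{\kappa^2(N-2n-1)}\right)^{2/(n-2)}. \tag{15}$$

Proof: An iteration with $\operatorname{dist}(x_k,S)\ge\varepsilon$ has $\delta_k\ge\kappa\varepsilon$, and $M(\kappa\varepsilon)\le M_\varepsilon$ by Lemma 5. Apply Lemma 2 if there are finitely many clearings, and Lemma 3 otherwise. For (15), choose $\varepsilon$ so that $M_\varepsilon=N-2n-1$. ∎

The theorem also controls the objective value, since $0\le p_k-p^*\le|c|\operatorname{dist}(x_k,S)$.

## Construction of a Constraint with Tilted Cuts

For the lower bounds we describe the constraint $t\le1$ by a smooth convex function whose cuts are slightly tilted, in directions that we prescribe. The tilt of the lowest stored cut will then determine the direction in which the linear program pushes the remaining variables.

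Let $U\subset E^q$ be a box with the origin in its interior. Let $\varphi_1,\varphi_2,\dots$ be linear functions with $|\nabla\varphi_j|\le1$ and $|\varphi_j|\le\frac12$ on $U$, and let $\varphi_0=0$. Set $h_0=1$ and, for $j\ge1$,

$$\omega_j=\frac{(h_{j-1})^{j}}{32},\qquad h_j=\frac{\omega_jh_{j-1}}8,\qquad \nu_j=1+\sum_{i\ge j}\omega_i. \tag{16}$$

Then $\omega_j\le h_{j-1}/32$, $h_j\le h_{j-1}/256$, and $1<\nu_j<3/2$. In the variables $(u,t,s)\in E^{q+2}$, define the linear functions

$$D_i=\omega_i(t-s)-\nu_ih_i\,(s+\varphi_i(u))+\nu_{i+1}h_{i+1}\,(s+\varphi_{i+1}(u))$$

and the affine functions

$$T_j=t-1+\sum_{i\ge j}D_i=t-1+(\nu_j-1)(t-s)-\nu_jh_j\,(s+\varphi_j(u)). \tag{17}$$

We call the inequality $T_j\le0$ *roof $j$*. Its coefficient of $s$ is negative. At $s=1$ we have $T_j=\nu_j[t-1-h_j(1+\varphi_j(u))]$, so the roof reads

$$t\le1+h_j(1+\varphi_j(u)). \tag{18}$$

For $j\ge0$, *band $j$* is the set of points $(u,t,1)$ with $u\in U$, $t\le 2$ and $h_j/2\le t-1\le3h_j/2$.

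Let $\rho$ be a convex $C^\infty$ function with $\rho(z)=0$ for $z\le-1/16$ and $\rho(z)=z$ for $z\ge1/16$. One is obtained by convolving $\max\{z,0\}$ with an even mollifier. Define

$$g(u,t,s)=t-1+\sum_{i\ge1}h_i\,\rho(D_i/h_i). \tag{19}$$

**Lemma 6** The function $g$ is convex and $C^\infty$, with $g\ge t-1$, $|\nabla g|\le2$ and $g(0)\le-2/3$. Moreover:

(a) If $u\in U$ and $t\le1$, then $g(u,t,1)=t-1$.

(b) If $x=(u,t,1)$ is in band $j$, then $(t-1)/2\le g(x)\le2$.

(c) If $x$ is in band $j$, $0\le\alpha\le1$ and $g(\alpha x)\ge0$, then the linearization of $g$ at $\alpha x$ is $T_{j+1}$.

Proof: From (16), $|\nabla D_i|\le2\omega_i$. For $l\ge1$, the derivatives of order $l$ of the $i$th term of (19) are bounded by a constant depending on $l$ times

$$h_i^{1-l}\omega_i^{\,l}=8^{l-1}(h_{i-1})^{i-l+1}/32,$$

which is summable in $i$. At the origin the $i$th term lies between $0$ and $h_i/16$. So $g$ is $C^\infty$ and $g(0)\le-2/3$. The remaining general assertions hold because $\rho$ is convex, $\rho\ge0$ and $0\le\rho'\le1$.

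Let $u\in U$ and $s=1$. Then

$$t-1\ge h_{i-1}/2\quad\text{implies}\quad D_i\ge4h_i-3h_i=h_i, \tag{20}$$

$$t-1\le3h_i/2\quad\text{implies}\quad D_i\le\left(\tfrac3{64}-\tfrac12+\tfrac3{256}\right)h_i\le-h_i/4. \tag{21}$$

Part (a) follows from (21).

If $x$ is in band $j$, then (20) applies for $i>j$ and (21) applies for $1\le i\le j$. For $\alpha\in[1/4,1]$, linearity gives $D_i(\alpha x)\ge h_i/16$ in the first case and $D_i(\alpha x)\le-h_i/16$ in the second. Hence $g$ and $T_{j+1}$ have the same value and gradient at $\alpha x$. Taking $\alpha=1$, and noting that $0\le h_{j+1}(1+\varphi_{j+1}(u))\le3(t-1)/256$, we get (b).

Finally, if $g(\alpha x)\ge0$, convexity gives $0\le2\alpha-\frac23(1-\alpha)$. Thus $\alpha\ge1/4$, which proves (c). ∎

By *side constraints* we mean finitely many smooth convex constraints that involve only $u$ and hold strictly at $u=0$. Their cuts are *side rows*. Given side constraints, we form two programs.

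**Program P** has $n=q+1$ variables. Maximize $t$ over $U\times[-1,2]$, subject to $g(u,t,1)\le0$ and the side constraints. Runs on P use Kelley's cuts, and we put $s=1$ throughout.

**Program P′** has $n=q+2$ variables. Maximize $t+s$ over $U\times[-1,2]\times[-1,1]$, subject to $g(u,t,s)\le0$ and the side constraints. Runs on P′ may use any of the cuts (4), with $\alpha$ chosen afresh at each iteration.

The variable $s$ makes the cuts from $g$ independent of $\alpha$. This use of homogeneity is related to the observation in [11] that Veinott's cuts are Kelley's cuts for a gauge function. By Lemma 6, both programs have $t\le1$ on $S$ and have $t=s=1$ at an optimum.

**Lemma 7** In any run on P or P′, every row is a roof or a side row. Let $j=j(k)$ be the largest index of a roof in LP$(k)$, with $j(k)=0$ if there is none. Then:

(a) We have $s_k=1$ and $t_k=1+h_j(1+\varphi_j(u_k))$, and $u_k$ maximizes $\varphi_j$ over the points of $U$ that satisfy the side rows of LP$(k)$.

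(b) The point $x_k$ is infeasible, and the new cut is a side row or roof $j+1$. It is roof $j+1$ if $u_k$ satisfies all the side constraints.

Proof: Suppose inductively that the rows of LP$(k)$ are of these two kinds. In P′, raising $s$ preserves every row and improves the objective, so $s_k=1$. For each $u\in U$ the right side of (18) decreases with the index, and index $0$ gives the bound $t\le2$. This proves (a).

It follows that $x_k$ is in band $j$, so $g(x_k)>0$. By Lemma 6(c), a cut taken from $g$ is roof $j+1$. Suppose that $u_k$ satisfies the side constraints. If $\alpha=1$, their values at $w$ are at most $0<g(w)$. If $\alpha<1$, their values at $w$ are negative, while $G(w)\ge0$. In both cases the cut is taken from $g$. ∎

In particular, all runs on P and P′ are infinite. Also, $j(k)=0$ implies $t_k=2$ and $\operatorname{dist}(x_k,S)\ge1$.

## Necessity of a Growing Number of Rows

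Let $q\ge2$ and $U=[-2,2]^q$. Let $Z$ be a finite or countable set of unit vectors, and let $d_1,d_2,\dots$ be a sequence in $Z$ that takes every value infinitely often. Put

$$\varphi_j(u)=d_j\cdot u/(4\sqrt q). \tag{22}$$

When $j(k)\ge1$, we call $d_{j(k)}$ the *direction* of iteration $k$. In this section the only side constraint is $|u|^2-1\le0$, so the side rows have the form (8).

The next lemma rests on one observation: once all the rows near a direction have been dropped, none can be recovered while the trial solutions stay nearly feasible.

**Lemma 8** Let $0<\theta\le1$. Let $e_1,\dots,e_L$ be distinct members of $Z$, each at distance at least $2\theta$ from every other member of $Z$. Suppose that a run on P or P′ has $\inf_kp_k=p^*$, and that $\operatorname{dist}(x_k,S)<\theta^2/2$ for all $k\ge K$. Then $r_k\ge L$ for all $k\ge K$.

Proof: By Lemma 7(a) and the assumption on $p_k$, the indices $j(k)$ are unbounded. By Lemma 7(b), $j(k+1)\le j(k)+1$. Since $j(0)=0$, the sequence $j(k)$ takes every positive integer value. Each $e_i$ is therefore the direction of infinitely many iterations.

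Let $k\ge K$. Then $j(k)\ge1$ and $|u_k|<1+\theta^2/2$. Let $d$ be the direction of iteration $k$. The unit ball satisfies all side rows, so $d\cdot u_k\ge1$. Consequently

$$\left|\frac{u_k}{|u_k|}-d\right|^2<2-\frac2{1+\theta^2/2}\le\theta^2. \tag{23}$$

Say that a side row is of *type $i$* if its unit normal is at distance less than $\theta$ from $e_i$. No row has two types.

Suppose that LP$(k)$ has no row of type $i$. By (9), the point $(1+\theta^2/2)e_i\in U$ satisfies its side rows. If $d$ were $e_i$, Lemma 7(a) would give $|u_k|\ge1+\theta^2/2$. Hence $d\ne e_i$, and so $|d-e_i|\ge2\theta$. By (8) and (23), the new cut is not of type $i$. Thus LP$(k+1)$ has no row of type $i$ either.

By induction, $e_i$ is never again the direction, which is a contradiction. So LP$(k)$ contains a row of each of the $L$ types. ∎

**Theorem 3** Let $n\ge3$ and use Kelley's cuts, or let $n\ge4$ and use any of the cuts (4). There is a program NLP in $n$ variables, with $X$ a box and two convex $C^\infty$ constraints, on which every run is infinite and every run whose limit points are all optimal has $r_k\to\infty$.

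In these cases a budget $\{N_k\}$ admits a row dropping procedure with $r_k\le N_k$ and only optimal limit points, on every program NLP with convex constraints, if and only if $N_k\to\infty$.

Proof: Take P with $q=n-1$, or P′ with $q=n-2$. Let $Z$ consist of the vectors

$$e_i=(\cos(1/i),\ \sin(1/i),\ 0,\dots,0),\qquad i=1,2,\dots.$$

Each is isolated in $Z$. For every $L$ there is therefore a $\theta$ meeting the separation hypothesis of Lemma 8.

If all limit points of a run are optimal, compactness gives $\operatorname{dist}(x_k,S)\to0$ and $p_k\to p^*$. By Lemma 8, $r_k\ge L$ for all large $k$. This proves the first assertion and the necessity in the second. Sufficiency follows from Lemma 1 and Theorem 1. ∎

The program is fixed before the run is chosen. The theorem thus applies to randomized rules, and even to rules that know the whole problem in advance. It also shows that on this program Murphy's algorithm drops rows only finitely often, so that it has $r_k=k-O(1)$.

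Lemma 8 gives a bound at fixed accuracy as well. For $\varepsilon<1/8$, take $\theta=\sqrt{2\varepsilon}$, and let $Z$ be a maximal set of unit vectors with mutual distances at least $2\theta$. By (7), a run on P with $\inf p_k=p^*$ and $\limsup\operatorname{dist}(x_k,S)<\varepsilon$ eventually keeps at least $(8\varepsilon)^{-(n-2)/2}$ rows. This number is exponential in $n$.

## Sharpness of the Bound for a Fixed Number of Rows

To match Theorem 2 we must dispense with the assumption $\inf p_k=p^*$. We do so by replacing the ball with a polytope.

Let $q\ge2$ and $N\ge2$, and set

$$\theta=N^{-1/(q-1)},\qquad\beta=\frac\theta8,\qquad\varepsilon=\frac{\beta^2}{q-1}=\frac{N^{-2/(q-1)}}{64(q-1)}. \tag{24}$$

By (7) there are unit vectors $e_1,\dots,e_N\in E^q$ with mutual distances at least $\theta$. For each $i$, let $f_{i1},\dots,f_{iq}$ be unit vectors forming a regular simplex in the subspace orthogonal to $e_i$. They span that subspace, sum to zero, and have pairwise inner products $-1/(q-1)$. The side constraints are

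$$a_{il}\cdot u-1\le0,\qquad a_{il}=e_i+\beta f_{il}. \tag{25}$$

The $q$ constraints with first index $i$ form *group $i$*. Their normals are linearly independent, and their average is $e_i\cdot u-1\le0$. Since the constraints are linear, every side row is one of them.

**Lemma 9** Each $e_i$ satisfies all of (25). Let $u$ maximize $e_i\cdot u$ over the points of $[-2,2]^q$ that satisfy some subset of (25). If the subset contains group $i$, then $u=e_i$. Otherwise $e_i\cdot u\ge1+\varepsilon$.

Proof: Let $a=a_{i'l'}$ with $i'\ne i$, and let $\Delta=|e_i-e_{i'}|\ge8\beta$. Using $f_{i'l'}\cdot e_{i'}=0$ and $f_{il}\cdot e_i=0$, we obtain

$$a\cdot e_i\le1-\Delta^2/2+\beta\Delta<1,\qquad a\cdot f_{il}\le\Delta+\beta. \tag{26}$$

Since also $a_{il}\cdot e_i=1$, the point $e_i$ satisfies (25). If group $i$ is present, then $e_i\cdot u\le1$. Equality requires all $q$ of its constraints to be binding, which means $u=e_i$.

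Suppose that constraint $(i,l)$ is absent, and put $v=(1+\varepsilon)e_i+\beta f_{il}$. Then $|v|\le2$. For $l'\ne l$ we have $a_{il'}\cdot v=1+\varepsilon-\beta^2/(q-1)=1$. For a normal $a$ of another group, (26) and $\varepsilon\le\beta^2$ give

$$a\cdot v\le1-\Delta^2/2+2\beta\Delta+2\beta^2<1.$$

Thus $v$ satisfies the subset, and $e_i\cdot v=1+\varepsilon$. ∎

**Theorem 4** Let $q\ge2$, $N\ge2$, and let $\varepsilon$ be given by (24). Use Kelley's cuts with $n=q+1$, or any of the cuts (4) with $n=q+2$. There is a program NLP in $n$ variables, with convex $C^\infty$ constraints and $R=2\sqrt n$, whose cuts are $\kappa$-deep for $\kappa=1/(6\sqrt n)$, and on which the following hold.

(a) Every run with $r_k\le N$ for infinitely many $k$ has $\limsup\operatorname{dist}(x_k,S)\ge\varepsilon$.

(b) Every run, even one that drops no rows, has at least $qN$ iterations with $\operatorname{dist}(x_k,S)\ge\varepsilon$.

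Proof: Take P or P′ with $U=[-2,2]^q$, the side constraints (25), and the functions (22), where $d_j$ runs cyclically through $e_1,\dots,e_N$. All constraint gradients have norm at most $2$, and $G(0)\le-2/3$. Lemma 1 gives the stated $\kappa$.

Call iteration $k$ *good* if $\operatorname{dist}(x_k,S)<\varepsilon$. A good iteration has $j(k)\ge1$; let $e_i$ be its direction. Since $e_i\cdot u\le1$ on $S$, Lemmas 7 and 9 show that LP$(k)$ contains group $i$ and that $u_k=e_i$. The new cut is then roof $j(k)+1$. Hence no side row is added, and $j(k+1)=j(k)+1$ whichever rows are dropped.

Suppose that all iterations $k\ge K$ are good. Their directions run cyclically through all the $e_i$, so each group is present at arbitrarily late iterations. As no side row is added from iteration $K$ on, every LP$(k)$ with $k\ge K$ contains all $qN$ side rows. Since $qN>N$, this proves (a).

Each of these side rows was generated at a different iteration that was not good. So a run has either infinitely many iterations that are not good, or at least $qN$ of them. This proves (b). ∎

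The constants $R$ and $\kappa$ here do not depend on $N$. For Kelley's cuts in fixed dimension $n\ge3$, Theorems 2 and 4 therefore show that the best limiting accuracy that $N$ rows can guarantee has order $N^{-2/(n-2)}$. Part (b) shows that the count $M_\varepsilon$ in Theorem 2 has the right order in $\varepsilon$ even if storage is unlimited.

For the other cuts (4), including Veinott's, (10) shows that the exponent in (15) is exact under worst-case tie-breaking. When ties are broken as favorably as possible, Theorem 4 gives a lower bound of order $N^{-2/(n-3)}$ for $n\ge4$. We have not closed the gap between these two exponents.

The programs used so far have many optimal solutions. For Kelley's cuts, uniqueness of the optimum does not restore a bound that depends only on the dimension.

**Theorem 5** For every $N\ge2$ there is a program NLP in four variables, with convex $C^\infty$ constraints and a unique optimal solution, on which every run with Kelley's cuts is infinite, and every such run with $r_k\le N$ for infinitely many $k$ has an infeasible limit point.

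Proof: Take $\varepsilon$, $e_i$, $a_{il}$ and $d_j$ as in Theorem 4 with $q=2$. Form P with $u=(v,z)\in U=[-2,2]^2\times[-1,1]$, the side constraints $a_{il}\cdot v-1-z\le0$, and

$$\varphi_j(u)=\tfrac18\,[\,d_j\cdot v-(1+\varepsilon/2)z\,].$$

Then add the constraint

$$\tfrac{\varepsilon}{30}\left[\,t-1+\tfrac12(1+z)+|v|^2\right]\le0. \tag{27}$$

It holds strictly at the origin, and it makes $(v,z,t)=(0,-1,1)$ the only optimal solution. Its left side is at most $\varepsilon/3$ on $X$.

Assume inductively that (27) has supplied no cut before iteration $k$, so that Lemma 7(a) describes $x_k$. If $j(k)=0$, then $g(x_k)\ge1/2$ by Lemma 6(b). Otherwise let $e_i$ be the direction. Then $u_k$ maximizes

$$\psi=e_i\cdot v-(1+\varepsilon/2)(1+z)$$

subject to the side rows, and there are two cases.

If a row of group $i$ is absent, Lemma 9 provides a point with $z=0$ that satisfies the side rows and has $\psi\ge\varepsilon/2$. Hence $e_i\cdot v_k-1-z_k\ge\varepsilon/2$, and some side constraint has value at least $\varepsilon/2$ at $x_k$.

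If group $i$ is present, then $\psi\le-\frac\varepsilon2(1+z)\le0$, with $\psi=0$ only at $(v,z)=(0,-1)$. This point satisfies all the side constraints, so it is $u_k$. The left side of (27) is then $\varepsilon(t_k-1)/30$, which is less than $g(x_k)$ by Lemma 6(b).

In no case does (27) attain the maximum defining $G(x_k)$, which completes the induction. We have also shown that whenever $G(x_k)<\varepsilon/2$, the group of the current direction is present and the new cut is the next roof. If this held for all large $k$, the argument of Theorem 4 would give $r_k\ge2N$ for all large $k$. Therefore $G(x_k)\ge\varepsilon/2$ infinitely often, and some limit point is infeasible. ∎
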